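# Hardness of Exact Reconstruction from the Absolute Value of the Frame Coefficients for Minimal Injective Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*— A full spark frame of $2N-1$ vectors determines every signal in $\mathbb R^N$, up to sign, from the absolute values of its coefficients. We prove that, unless NP = RP, no randomized polynomial-time algorithm performs this reconstruction for all such frames, even from exact data. At every fixed redundancy it is already hard to fit $N+1$ of the magnitudes, whereas linear algebra fits any $N$. Exact reconstruction is likewise hard for injective complex frames of $4N-4$ vectors. Finally, if factoring products of two $n$-bit primes requires circuits of size $2^{n^c}$ for some $c>0$, then there is a fixed sequence of injective real frames of $2N-1$ vectors that admits no polynomial-size reconstruction circuits.**

***Index Terms*— frames, phase retrieval, sparse representation, computational complexity**

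## I. Introduction

Let $F=[f_1|\cdots|f_M]$ be a frame for $\mathbb R^N$, and let $\mathbb M(x)=|F^Tx|$, regarded as a map on $\mathbb R^N/\{\pm1\}$. The frame is *full spark* if any $N$ of its vectors are independent. Balan, Casazza and Edidin found how many magnitudes are needed to determine a signal.

**Theorem 1.1 ([1]):** Injectivity of $\mathbb M$ requires $M\ge 2N-1$. Full spark frames of that size are injective, and for $M=2N-1$ they are the only injective frames. ♦

They later recast the inversion of $\mathbb M$ as a sparse representation problem. Let $P$ be the orthogonal projection onto $\operatorname{Ran}F^T$, and consider
$$\min\|u\|_p\quad\text{over } u=(u_+,u_-)\in\mathbb R^{2M}\text{ with } u_++u_-=a,\ \ (I-P)(u_+-u_-)=0.\tag{1}$$

**Theorem 1.2 ([2]):** Let $\mathbb M$ be injective, $a=\mathbb M(x)\neq0$ and $0\le p<1$. Then (1) has two minimizers, formed by the positive and negative parts of $F^Tx$ and of $-F^Tx$. ♦

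Problem (1) is not convex, so the equivalence leaves a basic question open: does injectivity make reconstruction tractable?

Earlier results are consistent with a positive answer. For Gaussian frames, semidefinite programming succeeds with $O(N)$ measurements [3], and lattice reduction with $N+1$ essentially exact ones [4]. Fickus, Mixon, Nelson and Wang [5] proved NP-hardness for $M=N+1$. Przybyłek and Siedlecki [6] studied Vandermonde frames. They proved NP-hardness at each fixed redundancy below two, and gave a polynomial-time algorithm from $2N-O(1)$ measurements. Both hardness results concern frames that are too small to be injective.

We show that the answer is negative under standard complexity assumptions. The difficulty persists at $M=2N-1$ and at every larger constant redundancy. The main step is to hide a computation in a real subspace whose nonzero vectors all have almost full support.

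## II. Notations

The scalar field is $\mathbb R$, except in Theorem 3.3, where it is $\mathbb C$. Numbers are written in binary, and $[n]=\{1,\dots,n\}$. The support of a subspace is the union of the supports of its vectors.

Fix an integer $R\ge2$ and a polynomial-time computable function $M=M(N)$ with $N<M\le RN$ for large $N$. Put
$$\varepsilon=\frac1{100R},\qquad h=\frac5{\varepsilon^2},\qquad\gamma=64h .$$

Besides the Chernoff, Hoeffding and Schwartz–Zippel bounds, we use two classical facts.

- *Erdős's inequality* [7]: a sum of $m$ nonzero numbers with independent uniform signs takes any given value with probability at most $m^{-1/2}$. The complex case follows by a generic real projection.
- *The isolation lemma* [8]: give $n$ points independent uniform weights in $[2n]$. Then any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$.

**Designs.** Take a finite set $V$, a list of subsets of $V$ called *blocks*, and an integer matrix $Z$ with columns indexed by $V$. Write $\rho=1/(2\gamma r)$. These data form an *$(r,B)$-design* if:

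- (D0) each point lies in at least a fraction $1/B$ of the blocks;
- (D1) the support of each nonzero vector in $\ker Z$ meets at least a fraction $\rho$ of the blocks;
- (D2) for each subspace of $\ker Z$ of dimension at least $r$, at least a fraction $1-\varepsilon$ of the blocks contain $h$ or more points of its support.

Attach a variable $y_v$ to each point. The *cells* of a block $\beta$ are the polynomials $y_v$, $v\in\beta$, and $1-\sum_{v\in\beta}y_v$. They sum to $1$.

**Systems.** Take $\Lambda$ such designs on disjoint sets. We call them *stages*, and write $y^\nu$ and $Z_\nu$ for the variables and matrix of stage $\nu$. A *system* $\Sigma$ is a finite list of integer polynomial equations $g=0$. Each carries a declared bound, at most $d$, on its degree in each stage. The list must contain
$$y_v^2=y_v,\qquad y_vy_{v'}=0\quad(v\ne v'\text{ in a common block}),\tag{2}$$
$$Z_\nu y^\nu=b_\nu\qquad(b_\nu\text{ affine in }y^1,\dots,y^{\nu-1}).\tag{3}$$
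The bounds for (2) are $2$ in the stage concerned and $0$ elsewhere. Those for (3) are $1$ up to stage $\nu$ and $0$ afterwards.

A *first-stage equation* is one whose bounds vanish in all later stages. If $z$ solves these equations, then $\Sigma^z$ is the system obtained by putting $y^1=z$ in the other equations and keeping their bounds.

Let $\mathcal P_t$ be the space of polynomials of degree at most $t_\nu$ in each $y^\nu$. A linear functional $L$ on $\mathcal P_t$ is *admissible* if $L(gq)=0$ whenever the declared bound of $g$ plus the degree of $q$ is at most $t_\nu$ in every stage. Evaluation $\mathrm{ev}_y$ at a solution $y$ is admissible.

We write $L_c(q)=L(cq)$. If $L$ is admissible, so is $L_c$, with the degrees lowered by those of $c$. A cell always counts as having degree one.

**Trees.** We build a random tree with $t_1$ levels for stage 1, followed by $t_2$ levels for stage 2, and so on. Each internal node independently draws a uniform block of its stage and has one child for each cell. Each leaf draws an independent uniform $\zeta\in\{\pm1\}$, or $\zeta\in\{\pm1,\pm\mathrm i\}$ over $\mathbb C$. Set
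$$\varphi=\sum_{\text{leaves}}\zeta\cdot(\text{product of the cells on the path to the leaf})\in\mathcal P_t .$$
By (2), a solution makes one cell of each block equal to $1$ and the others equal to $0$. Hence
$$|\varphi(y)|=1\quad\text{for every solution }y.\tag{4}$$

## III. Main Results

**Theorem 3.1:** Unless NP = RP, no randomized polynomial-time algorithm, given an integer full spark frame of $M(N)$ vectors in $\mathbb R^N$, distinguishes between the following cases:

1) some $x$ satisfies $|\langle x,f_i\rangle|=1$ for all $i$;
2) every $x$ satisfies $|\langle x,f_i\rangle|=1$ for at most $N$ indices $i$.

Under the same assumption, no such algorithm can always find, in case 1), a vector that fits $N+1$ of these magnitudes. In particular, this applies to injective frames with $M=2N-1$. ♦

In the next theorem the frame is fixed and only the signal varies.

**Theorem 3.2:** Fix $\delta\in(0,1)$ and let $k$ be large. Let $\Gamma$ be an injective map computed by a NAND circuit with $k$ wires, inputs and outputs included. Then there are a dimension $k\le N\le2^{k^\delta}$, an integer full spark frame of $M(N)$ vectors in $\mathbb R^N$, and rational signals $x_w$, one for each input $w$, such that the maps
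$$\Gamma(w)\mapsto\mathbb M(x_w)\qquad\text{and}\qquad\pm x_w\mapsto w$$
have Boolean circuits of size $N^{O(1)}$. The frame and the signals have bit length $N^{O(1)}$. ♦

**Theorem 3.3:** Suppose $M(N)\ge4N-4$. Consider Gaussian integer frames of $M(N)$ vectors in $\mathbb C^N$ for which $x\mapsto|F^*x|$ is injective modulo a global phase, and for which $|F^*x|=(1,\dots,1)$ has a solution in $\mathbb Q[\mathrm i]^N$. Unless NP = RP, no randomized polynomial-time algorithm finds a solution for every such frame. ♦

In the proof, signals are admissible functionals and measurements are their values on random polynomials $\varphi$. By (4), we know the magnitudes of $\mathrm{ev}_y$ without knowing $y$. We show that a functional which is not a short combination of evaluations is nonzero on most measurements. This allows us to enlarge the signal space until the frame is full spark.

Several ingredients have precedents. Kernels of random integer matrices, containing many Boolean vectors and having subspaces of large support, are used in [9]. The low-rank case of Lemma 3.5 is a flat extension argument in the sense of [10]; see [11] for its use in a hardness proof. Lemma 3.7 is a sample compression argument [12]. The cascade of stages in Theorem 3.2 is modeled on Spielman's codes [13].

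**Proof**

### (1) Construction of designs

**Lemma 3.4:** Let $Q$ be large in terms of $\varepsilon$, and let $1\le k\le Q^{1/4}$. Let $V$ be a disjoint union of at most $Q$ *groups* of $Q$ points each. Put
$$n=|V|,\qquad B=\gamma k,\qquad s=\gamma^2k,\qquad D=\lfloor\gamma\ln Q/4\rfloor .$$
Take as blocks the $BD$ fibers of independent uniform maps $H_1,\dots,H_D:V\to[B]$. Let $Z$ have $2s$ rows and independent integer entries, none taking any value with probability above $1/A$. Suppose $A^r\ge(2n)^2$.

Except with probability $3n^{-4}+2A^{-s/2}$, this is an $(r,B)$-design with the further property:

- (D3) for each group and each set $T$ of fewer than $k$ points outside it, at least $\sqrt Q/2$ points of the group share no block with a point of $T$.

If $r>s$, one may take $Z=0$ instead. ♦

*Proof.* Since $n\le Q^2$, we have $n\le e^{10D/\gamma}\le e^{\varepsilon D/32}$.

(a) *Every set of $\sigma\le k$ points meets at least $\sigma D/2$ blocks.* Reveal its $\sigma D$ hash values in turn. Each falls in a block already met with probability at most $1/\gamma$. So the set fails with probability at most $2^{\sigma D}\gamma^{-\sigma D/2}\le e^{-2\sigma D}$. Summing over all nonempty sets gives at most $2e^{-D}\le n^{-4}$.

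(b) *Every set $S$ of $s$ points has at least $h$ points in all but a fraction $\varepsilon$ of the blocks.* Fix $S$ and a set $\mathcal A\subset[D]\times[B]$ with $|\mathcal A|\ge\varepsilon BD$. The number of pairs $(v,l)\in S\times[D]$ with $(l,H_l(v))\in\mathcal A$ is a sum of independent indicators, with mean $\gamma|\mathcal A|\ge\varepsilon sD$.

If every block indexed by $\mathcal A$ has fewer than $h$ points of $S$, this sum is below half its mean. That has probability at most $e^{-\varepsilon sD/8}$. There are at most $n^s2^{BD}\le e^{\varepsilon sD/16}$ pairs $(S,\mathcal A)$, so (b) fails with probability at most $n^{-4}$.

(c) For (D3), condition on the hash values of $T$. The points of the group qualify independently, each with probability at least $(1-1/\gamma)^D\ge Q^{-1/2}$. The total failure probability is at most $Q(n+1)^ke^{-\sqrt Q/8}\le n^{-4}$.

(d) In a subspace of dimension at most $s$, some $s$ coordinates determine the others. So a column of $Z$ lies in a given such subspace with probability at most $A^{-s}$. If $\sigma\le s$ columns have nullity at least $j$, then $j$ of them lie in the span of their predecessors. Such a set of columns therefore exists with probability at most $(2n)^\sigma A^{-js}$.

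This is at most $A^{-s/2}$ for $(\sigma,j)=(\lfloor s/r\rfloor,1)$ and for $(\sigma,j)=(s,r)$. Outside these events, nonzero kernel vectors have support larger than $s/r$, and $r$-dimensional subspaces of the kernel have support larger than $s$. For $r>s$, both statements hold for any matrix.

Now (D0) is immediate, and (D2) follows from (b). For (D1), apply (a) to a subset of the support of size between $k/r$ and $k$. □

### (2) Admissible functionals on a random tree

In the next lemma, blocks belong to the first stage. We write $L^-$ for the restriction of $L$ to polynomials whose first-stage degree bound is one lower.

**Lemma 3.5:** Let $L$ be admissible of degree $(j,t_2,\dots,t_\Lambda)$, with $j\ge1$.

1) If $L\neq0$, then at least a fraction $\rho$ of the blocks have a cell $c$ with $L_c\ne0$.

2) If $j\ge r+d$, then at least one of the following holds.

- $L$ is *rich*: at least a fraction $1-\varepsilon$ of the blocks contain $h$ or more points $v$ with $L_{y_v}\neq0$.
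- $L$ *splits*: $L(q)=\sum_{z\in Y}L^z(q(z,\cdot))$, where $Y$ consists of at most $2^r$ solutions of the first-stage equations, and each $L^z$ is nonzero and admissible for $\Sigma^z$. ♦

*Proof.* Equation (3) gives
$$Z_1(L_{y_v})_v=b_1L^-.\tag{5}$$

If $L^-\neq0$, every block has a cell with $L_c\ne0$, because the cells sum to $1$. If $L^-=0\ne L$, some vector $(L(y_vq))_v$ is nonzero, and by (5) it lies in $\ker Z_1$. So (D1) proves 1).

For 2), suppose first that the $L_{y_v}$ span a space of dimension greater than $r$. Let $\xi$ range over the linear forms on functionals that annihilate $L^-$. By (5), the vectors $(\xi(L_{y_v}))_v$ fill a subspace of $\ker Z_1$ of dimension at least $r$. By (D2), $L$ is rich.

Otherwise there are a set $J$ of at most $r$ points and linear forms $\ell_v$ in the variables $y_J$ such that $L_{y_v}=L_{\ell_v}$ for all $v$, with $\ell_v=y_v$ for $v\in J$. Replacing one factor of a monomial at a time gives $L(q)=L(q(\ell(y_J),\cdot))$.

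For $\sigma\in\{0,1\}^J$, let $\chi_\sigma$ be the multilinear indicator of $y_J=\sigma$. Reduction by $y_v^2=y_v$ yields
$$L(q)=\sum_\sigma L\big(\chi_\sigma\,q(\ell(\sigma),\cdot)\big).$$
Put $z=\ell(\sigma)$, and put $L^z(q')=L(\chi_\sigma q')$ for $q'$ in the later variables. Distinct $\sigma$ give distinct $z$.

Let $g=0$ be an equation, and let $q'$ have degrees allowed for $g$ in the later stages. Since $r+d\le j$, the last display applied to $\chi_\sigma gq'$ gives
$$L^z(g(z,\cdot)q')=L(\chi_\sigma gq')=0 .$$
For a first-stage equation this says $g(z)L^z=0$. For the other equations it is admissibility. Discarding the zero terms shows that $L$ splits. □

**Proposition 3.6:** Put $j_0=r+d+\lceil\rho^{-1}\ln(2^r\Lambda/\varepsilon)\rceil$, and define, for $\nu=\Lambda,\dots,1$,
$$t_\nu=1+j_0+\Big\lceil4j_0\ln(1/\rho)+4\ln B\sum_{\nu'>\nu}t_{\nu'}\Big\rceil.\tag{6}$$
Every admissible $L$ on $\mathcal P_t$ either is a linear combination of at most $2^{\Lambda r}$ evaluations at solutions, or satisfies $\Pr[L(\varphi)=\alpha]\le4\varepsilon$ for every scalar $\alpha$. ♦

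*Proof.* Say that $L$ *survives* if it is nonzero on the product of cells of some leaf. Put $\eta=\varepsilon/\Lambda$. We prove two claims for all systems on the last $m$ stages, by induction on $m$.

- (A) Every nonzero admissible functional survives with probability at least $\theta_m=1/2-m\eta$.
- (B) Every admissible $L$ is a combination of at most $2^{mr}$ evaluations at solutions, or satisfies $\Pr[L(\varphi)=\alpha]\le3\varepsilon+m\eta$ for all $\alpha$.

For $m=0$, a functional is a scalar and both claims are trivial. For the inductive step, renumber the stages from $1$ to $m$.

*Separation.* Suppose that $L$ has first-stage degree $j\ge j_0$ and splits. Fix $z\in Y$. For any other $z'\in Y$, the difference $z-z'$ lies in $\ker Z_1$, and a block meeting its support sends $z$ and $z'$ to different children. The blocks along the path of $z$ are independent and uniform.

By (D1), after $j$ levels $z$ is alone in its node, except with probability $2^r(1-\rho)^j\le\eta$. When it is alone, the functional at that node is $L^z$. The subtree below the node is an independent tree for the remaining stages.

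*Proof of (A).* Let $\pi_j$ be the infimum of the survival probabilities of nonzero admissible functionals of degree $(j,t_2,\dots,t_m)$, each in the tree of that shape. Set $\pi_j=1$ if there are none.

Any nonzero functional, admissible or not, has a nonzero child with probability at least $1/B$. Indeed, either its restriction to one degree lower is nonzero, or some $L_{y_v}$ is nonzero and (D0) applies. With Lemma 3.5, this gives
$$\pi_{j_0}\ge\rho^{j_0}B^{-(t_2+\dots+t_m)}.$$

Now let $j>j_0$. By separation and induction, a nonzero functional that splits survives with probability at least $(1-\eta)\theta_{m-1}\ge\theta_m$. A rich one survives with probability at least
$$(1-\varepsilon)\big(1-(1-\pi_{j-1})^2\big)\ge\min\{\tfrac12,\tfrac43\pi_{j-1}\}.$$
Hence $\pi_j\ge\min\{\theta_m,\frac43\pi_{j-1}\}$. Since $(4/3)^4>e$, the choice (6) gives $\pi_{t_1-1},\pi_{t_1}\ge\theta_m$.

*Proof of (B).* Suppose $L$ is rich. Except with probability $\varepsilon$, the root has at least $h$ children with nonzero functional. They survive independently, each with probability at least $\theta_m\ge0.4$. So at least $h/5=\varepsilon^{-2}$ of them survive, except with probability $e^{-0.08h}\le\varepsilon$. Given such a tree, Erdős's inequality bounds the probability of $L(\varphi)=\alpha$ by $\varepsilon$. The total is $3\varepsilon$.

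Suppose $L$ splits. If every $L^z$ is a combination of at most $2^{(m-1)r}$ evaluations, we are done. Otherwise choose $z$ for which $L^z$ satisfies the probability bound in (B). When $z$ is separated, condition on everything outside the subtree below its node. Then $L(\varphi)$ is a constant plus $L^z(\varphi')$, where $\varphi'$ is the polynomial of that subtree. The resulting bound is $\eta+3\varepsilon+(m-1)\eta$. □

### (3) From random polynomials to a full spark frame

**Lemma 3.7:** Let $N$ be large, let $\mathcal L$ be a space of functionals of dimension $K\le\sqrt N$, and let $\mathcal E$ be a subspace. Let $\psi$ be a random polynomial with finitely many values, such that $\Pr[L(\psi)=\alpha]\le5\varepsilon$ for all $L\in\mathcal L\setminus\mathcal E$ and all $\alpha$.

Take independent copies $\psi_1,\dots,\psi_M$. With probability at least $1-e^{-\varepsilon^2N}$, every $L\in\mathcal L\setminus\mathcal E$ takes each value on fewer than $N/10$ of them. ♦

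*Proof.* The equations $L(\psi_i)=\alpha$ are linear in the pair $(L,\alpha)$. For each $J\subset[M]$ with $|J|\le K+1$, choose a solution of the equations in $J$ with $L\notin\mathcal E$, if there is one. Make the choice depend only on $(\psi_i)_{i\in J}$.

The chosen pair satisfies more than $6\varepsilon M$ of the other equations with probability at most $e^{-2\varepsilon^2M}$. There are $e^{o(N)}$ sets $J$, so with the stated probability this happens for none.

Now take any pair with $L\notin\mathcal E$. The equations it satisfies are implied by at most $K+1$ of them. The pair chosen for that subset satisfies them all. So their number is at most $6\varepsilon M+K+1<N/10$. □

**Lemma 3.8:** Let $N$ be large and $K\le\sqrt N$. Let $W$ be a real $M\times K$ matrix any $N$ of whose rows have rank $K$. Let $G$ be an $M\times(N-K)$ matrix with independent uniform entries in $[2^{N^4}]$, and put $F^T=[W\ G]$.

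With probability at least $1-2^{-N}$, the frame $F$ is full spark, and $x_2=0$ whenever $Wx_1+Gx_2$ has $N+1$ entries of absolute value $1$. ♦

*Proof.* Each $N\times N$ minor of $[W\ G]$ is a nonzero polynomial in $G$.

Next, take a set $T$ of $N+1$ rows and a sign vector $\sigma\in\{\pm1\}^T$. Choose an $(N+1)\times(K+1)$ matrix $U$ of full rank whose range contains $\sigma$ and the columns of $W_T$. Then $\det[U\ G_T]$ is a nonzero polynomial in $G$. Where it does not vanish, $W_Tx_1+G_Tx_2=\sigma$ forces $x_2=0$.

There are at most $2^M+3^M$ polynomials in all, each of degree at most $N$. The Schwartz–Zippel bound finishes the proof. □

### (4) Proof of Theorem 3.1

We reduce from the NP-complete exact cover problem [14]: given a $0/1$ matrix $C$, decide whether $Cz=\mathbf 1$ has a solution $z\in\{0,1\}^k$. By adding unused variables, we may assume that $k$ is large.

Apply Lemma 3.4 with $Q=k^{20\gamma^2}$ and $2k$ groups $V_{a,0},V_{a,1}$, $a\in[k]$. Give the entries of $Z$ the law $\mathrm{Bin}(k^2,1/2)$. We may take $A=k$ and $r=41\gamma^2$.

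Independently, draw a vector $b$ with $2s$ independent $\mathrm{Bin}(k^3,1/2)$ entries, uniform weights $\omega_v\in[2n]$, and a uniform $\tau\in[2nk]$. Put $z_a(y)=\sum_{v\in V_{a,1}}y_v$. Let $\Sigma$ be the one-stage system consisting of (2) and the linear equations
$$Zy=b,\qquad\sum_{v\in V_{a,0}\cup V_{a,1}}y_v=1\quad(a\in[k]),\qquad Cz(y)=\mathbf 1,\qquad\sum_v\omega_vy_v=\tau.\tag{7}$$
If the instance has no solution, neither has $\Sigma$.

*Claim.* Suppose the instance has a solution $z$, and fix hash maps satisfying (D3). Then $\Sigma$ has exactly one solution with probability at least $1/(8nk)$.

For $a=1,\dots,k$ in turn, pick uniformly a point of $V_{a,z_a}$ that shares no block with the earlier picks. Let $y$ be the indicator of the $k$ picks. It satisfies (2) and the two middle conditions of (7).

Let $\mu$ be the law of $b$. This is also the law of $Zy$ for each fixed $y$. Define a function of $(Z,b)$ by
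$$X=\Pr\nolimits_y[Zy=b]/\mu(b).$$
Then $\mathbb EX=1$ and $\mathbb EX^2=\mathbb E\,T_j^{2s}$. Here $j$ is the number of picks common to two independent copies of $y$, and
$$T_j=\sum_c\frac{\Pr[S=S'=c]}{\Pr[S=c]},$$
where $S$ and $S'$ are sums of $k^3$ fair bits each, with $jk^2$ bits in common.

Write the bits as signs. Let $e_l$ be the elementary symmetric polynomial of degree $l$ in $k^3$ signs, divided by $\binom{k^3}{l}^{1/2}$. These are functions of the sum, and for $0\le l\le k^3$ they form an orthonormal basis for its law. Thus $\sum_le_l(c)e_l(c')=\mathbf 1_{c=c'}/\Pr[S=c]$, and
$$T_j=\sum_l\mathbb E\,e_l(S)e_l(S')=\sum_l\frac{\binom{jk^2}{l}}{\binom{k^3}{l}}\le\sum_{l=0}^{k^3}(j/k)^l\le k^{4j/k}.$$
For the last step, bound the sum by $4^{j/k}$ if $j\le k/2$, and by $k$ if $k/2<j<k$. For $j=k$ it equals $k^3+1$.

By (D3), each pick of the second copy agrees with that of the first with conditional probability at most $2/\sqrt Q$. Hence
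$$\mathbb EX^2\le\mathbb E\,k^{8\gamma^2j}\le\big(1+2k^{-2\gamma^2}\big)^k\le2 .$$
So $X>0$ with probability at least $1/2$. In that event, the equations of $\Sigma$ other than the last have a solution. Their lightest solution is unique with probability at least $1/2$, and its weight equals $\tau$ with probability $1/(2nk)$. This proves the claim.

*The frame.* Here $\Lambda=1$ and $d=2$, so the degree $t$ in (6) depends only on $R$. Put $N=(n+1)^{3t}$. Let $\mathcal L$ be the space of admissible functionals on $\mathcal P_t$, and let $\mathcal E$ be the span of the evaluations at solutions.

Compute an integer basis $L^{(1)},\dots,L^{(K)}$ of $\mathcal L$, where $K\le(n+1)^t$. Sample $\varphi_1,\dots,\varphi_M$, put $W_{ij}=L^{(j)}(\varphi_i)$, and form $F$ as in Lemma 3.8. All this takes polynomial time and uses no knowledge of $\mathcal E$.

Suppose $\Sigma$ has at most one solution. We discard the exceptional events of Lemmas 3.4, 3.7 and 3.8, whose total probability is at most $5n^{-4}$. By Proposition 3.6 and Lemma 3.7, each $L\notin\mathcal E$ takes each value fewer than $N/10$ times. By (4), a nonzero $L\in\mathcal E$ vanishes on no $\varphi_i$. So any $N$ rows of $W$ have rank $K$, and $F$ is full spark.

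If $x$ fits $N+1$ magnitudes, then $x_2=0$, so $F^Tx=(L(\varphi_i))_i$ for some $L\in\mathcal L$. This $L$ takes one of the values $\pm1$ more than $N/2$ times. Hence $0\ne L\in\mathcal E$, and $\Sigma$ has a solution. Conversely, by (4), a solution gives a vector that fits all the magnitudes.

Thus an unsolvable instance yields a full spark frame in case 2) with probability at least $1-5n^{-4}$. A solvable instance yields a full spark frame in case 1) with probability at least $1/(10nk)\ge n^{-2}$.

Given a distinguishing algorithm, reduce its error to $n^{-4}$ and run it, with a time limit, on $n^3$ independent frames. Accept if any run reports case 1). This places exact cover in BPP, which implies NP = RP [15]. Finally, an algorithm that fits $N+1$ magnitudes distinguishes the two cases, since its output can be checked.

### (5) Proof of Theorem 3.2

Isolation treats one instance at a time, so we replace it by a canonical encoding of all inputs.

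*The stages.* Put $m=\lceil k^{\delta/4}\rceil$, $Q=4^m$, $r=8m+2$ and $\Lambda=1+\lceil8/\delta\rceil$. Define
$$k_\Lambda=k,\qquad k_{\nu-1}=\Big\lceil2\gamma^2k_\nu\lceil\log_2(k+1)\rceil/m\Big\rceil .$$
For large $k$ we have $k_{\nu-1}\le\max\{1,k_\nu k^{-\delta/8}\}$, so $k_1=1$.

Stage $\nu$ has one ordered group of $Q$ points for each *position* $a\in[k_\nu]$ and each *label* in $\{0,1\}^m$. By Lemma 3.4, applied with $k_\nu$, it carries an $(r,\gamma k)$-design satisfying (D3). We take $Z_\nu$ with entries in $\{0,1\}$ for $\nu\ge2$. We take $Z_1=0$ and $b_1=0$, which is allowed because $r>\gamma^2$.

*The equations.* In each stage, impose (2) and require the variables of each position to sum to $1$. One point is then selected in each position, and the bits of its label are linear forms in $y^\nu$. For $v'<v$ in the same group at position $a$, also impose
$$y_v\prod_{l=1}^D\Big(1-\sum_{\substack{v''\text{ in a position before }a\\H_l(v'')=H_l(v')}}y_{v''}\Big)=0.\tag{8}$$
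Together with (2), this says that each selected point is the first in its group that shares no block with the earlier selections. By (D3), every sequence of labels comes from exactly one such $y^\nu$. We may take $d=D+1=O(m)$.

The vector $Z_\nu y^\nu$ has $2\gamma^2k_\nu$ integer entries in $[0,k]$. For $\nu\ge2$, let (3) say that the label bits of stage $\nu-1$ list the binary digits of these entries. In stage $\Lambda$, let the first bit of the $a$-th label be the value of wire $a$, and impose the quadratic gate equations. Require all unused label bits to vanish.

An input $w$ determines $y^\Lambda$, then $y^{\Lambda-1}$, and so on. So the solutions $y(w)$ correspond bijectively to the inputs. The output bits form a vector $o=(o_j)$ of linear forms in $y^\Lambda$, and $o(y(w))=\Gamma(w)$.

*The measurements.* Let $t$ be given by (6), and put $\kappa=\Lambda r$. Then $t_\nu=O(m^2\log^\Lambda k)$, and $t_\Lambda>\kappa$ for large $k$. Let $\mathcal L$ be the space of admissible functionals of degree $(t_1,\dots,t_{\Lambda-1},t_\Lambda+\kappa)$. Put
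$$N=(Q^2+1)^{2(\kappa+t_1+\dots+t_\Lambda)}=2^{O(m^3\log^\Lambda k)}.$$
Then $k\le N\le2^{k^\delta}$ and $\dim\mathcal L\le\sqrt N$.

For a polynomial $\lambda$ of degree at most $\kappa$ in the outputs, the functional $L_\lambda(q)=L(\lambda(o)q)$ is admissible on $\mathcal P_t$. Let $\mathcal E$ consist of those $L$ with $L_\lambda=0$ for all $\lambda$. Choose the coefficients of $\lambda$ independently and uniformly in $[\Theta]$, where $\Theta=(2^k+1)^{2^\kappa}/\varepsilon$. Put $\psi=\lambda(o)\varphi$.

We check the hypothesis of Lemma 3.7. Fix $L\notin\mathcal E$. For each set $Y$ of at most $2^\kappa$ solutions, the $\lambda$ with $L_\lambda\in\operatorname{span}\{\mathrm{ev}_y:y\in Y\}$ form a subspace. There are at most $\varepsilon\Theta$ such sets. If all these subspaces are proper, $\lambda$ avoids them with probability at least $1-\varepsilon$. Proposition 3.6 then gives $\Pr[L(\psi)=\alpha]\le5\varepsilon$.

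Otherwise there is one set $Y$ such that $L_\lambda=\sum_{y\in Y}c_y(\lambda)\,\mathrm{ev}_y$ for all $\lambda$.

We use the following fact: evaluations at $2^\kappa$ or fewer distinct Boolean points are independent on polynomials of degree at most $\kappa$. To see it, take a nontrivial combination and a coordinate that is not constant on its support. Multiply by that coordinate or its complement, so as to keep the smaller part of the support. After at most $\kappa$ steps one point remains.

Solutions are determined by their last stage, and $t_\Lambda>\kappa$. The fact therefore shows that each $c_y$ is linear in $\lambda$. Applied to the identity $L_{o_j\lambda}(q)=L_\lambda(o_jq)$, it also gives $c_y(o_j\lambda)=o_j(y)c_y(\lambda)$ when $\deg\lambda<\kappa$. Hence $c_y(\lambda)=c_y(1)\lambda(o(y))$, and
$$L(\psi)=\sum_{y\in Y}c_y(1)\,\varphi(y)\,\lambda(o(y)).$$
The $c_y(1)$ are not all zero, and $\varphi(y)=\pm1$. The points $o(y)$ are distinct because $\Gamma$ is injective. By the same fact, for each $\varphi$ this is a nonzero linear form in $\lambda$. It equals $\alpha$ with probability at most $1/\Theta\le\varepsilon$.

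*The frame.* Fix $\psi_i=\lambda_i(o)\varphi_i$ satisfying the conclusion of Lemma 3.7. The map $L\mapsto(L(\psi_i))_i$ has kernel exactly $\mathcal E$, and nonzero vectors in its image have fewer than $N/10$ zeros. Let $W$ be an integer basis of the image, and complete it to a full spark frame by Lemma 3.8.

Define $x_w$ by $F^Tx_w=(\psi_i(y(w)))_i$. By (4),
$$\mathbb M(x_w)=\big(|\lambda_i(\Gamma(w))|\big)_i ,$$
which gives the first circuit.

Elements of $\mathcal E$ vanish on $\mathcal P_t$. So the values of $L$ at $1$ and at the input bits are rational linear functions of $(L(\psi_i))_i$. Their ratios recover $w$ from either of $\pm x_w$, which gives the second circuit. All linear systems involved have size and bit length $N^{O(1)}$, and the size bounds follow.

### (6) Proof of Theorem 3.3

Repeat the construction of part (4) over $\mathbb C$. We work on the event that $\Sigma$ has exactly one solution $y$ and the conclusions of Lemmas 3.4 and 3.7 hold.

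*Injectivity on $\mathcal L$.* Consider all polynomials
$$1+(\zeta-1)cq+(\zeta'-1)c'q',\tag{9}$$
where $c,c'$ are distinct cells of one block, $q,q'$ are monomials of degree less than $t$, and $\zeta,\zeta'\in\{\pm1,\pm\mathrm i\}$. Each has modulus $1$ at $y$. There are at most $16BD(n+1)^{2t}\le N/10$ of them. Substitute them for that many of the $\varphi_i$ when forming $W$. Every nonzero $L\in\mathcal L$ still vanishes on fewer than $N/5$ measurements.

Suppose $L$ and $L'$ give the same magnitudes. Average the squared magnitudes at (9) against $\bar\zeta\zeta'$. This gives
$$L_c\otimes\overline{L_{c'}}=L'_c\otimes\overline{L'_{c'}}\qquad(c\ne c'\text{ cells of one block}).\tag{10}$$

If both functionals lie in $\mathcal E$, they differ by a phase. So assume $L\notin\mathcal E$. By Lemma 3.5, $L$ is rich. Call a block *good* if it has three cells with $L_c\neq0$. At least a fraction $1-\varepsilon$ of the blocks are good.

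On a good block $\beta$, (10) gives $L'_c=\alpha_cL_c$ whenever $L_c\neq0$, with $\alpha_c\bar\alpha_{c'}=1$ for any two such cells. Since there are at least three, the $\alpha_c$ have a common value $\theta_\beta$ of modulus one. By (10) again, $L'_c=0$ on the other cells. Summing over the cells gives $(L')^-=\theta_\beta L^-$.

If $L^-\ne0$, all the $\theta_\beta$ agree. If $L^-=0$, choose a point $v$ of a good block $\beta_0$ with $L_{y_v}\ne0$. This functional vanishes at $1$, so it is not a multiple of $\mathrm{ev}_y$, and it is therefore rich. So at least a fraction $1-2\varepsilon$ of the blocks are good and contain a point $v'$ with $L_{y_vy_{v'}}\ne0$. For these blocks, computing $L'_{y_vy_{v'}}$ in two ways gives $\theta_\beta=\theta_{\beta_0}$.

In both cases there is a phase $\theta$ such that $(L'-\theta L)_c=0$ for all cells of at least a fraction $1-2\varepsilon$ of the blocks. Then $L'-\theta L$ is not rich, so it is a multiple of $\mathrm{ev}_y$. It vanishes at $1$, so $L'=\theta L$.

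*Completion.* Put $F^*=[W\ G]$. We count real dimensions, in the spirit of [16]. Suppose $x=(x_1,x_2)$ and $x'=(x_1',x_2')$ have the same magnitudes, and $\Delta=xx^*-x'x'^*\neq0$. The case $x_2=x_2'=0$ has just been excluded. Two cases remain.

- Suppose $x_2x_2^*\ne x_2'x_2'^*$. For fixed $\Delta$, each of the $M$ equations $f_i^*\Delta f_i=0$ is a nontrivial real polynomial condition on its own row of $G$. Hermitian matrices of rank at most two and norm one form a set of dimension $4N-5<M$.
- Otherwise, after a change of phase, $x_2=x_2'\neq0$ and $x_1\ne x_1'$. These pairs form a set of dimension $2N+2K$. Equation $i$ is nontrivial whenever $(W(x_1-x_1'))_i\ne0$. This holds for more than $M-N/5>2N+2K$ indices.

In both cases, the semialgebraic set of parameters together with a compatible $G$ has smaller dimension than the space of all $G$. So the set of $G$ for which injectivity fails has empty interior.

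This set is defined by $O(N)$ polynomials of degree at most four, with $4N$ existentially quantified and $O(N^2)$ free real variables. By effective quantifier elimination [17], it is a Boolean combination of sign conditions on nonzero polynomials whose number and degrees are $2^{O(N^3\log N)}$. Having empty interior, it lies in the zero set of their product.

Choose the real and imaginary parts of the entries of $G$ uniformly in $[2^{N^4}]$. Then $F$ is injective with probability $1-o(1)$. The vector corresponding to $\mathrm{ev}_y$ is rational and has all magnitudes equal to $1$. Any reconstruction is a multiple of it, and reveals $y_v=L(y_v)/L(1)$.

We thus obtain a checkable solution of any solvable exact cover instance with probability at least $n^{-2}$. Repetition gives NP = RP.

Q.E.D. ♦

**Remark 1:** The number $N+1$ in Theorem 3.1 is optimal. For a full spark frame, any $N$ magnitudes can be fitted by solving a linear system.

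**Remark 2:** These are worst-case statements about frames with entries of polynomial bit length. We make no claim about their conditioning. There is no conflict with the algorithms of [3], [4], [6], which use Gaussian or Vandermonde structure.

**Corollary 3.9:** Let $M(N)\ge2N-1$ and $0\le p<1$. Unless NP = RP, no randomized polynomial-time algorithm solves (1) for all integer full spark frames with $a=\mathbf 1\in\operatorname{Ran}\mathbb M$. For $p=0$ the minimum is $M$, and linear algebra gives a feasible point with $\|u\|_0\le2M-N$. Under the same assumption, no such algorithm always finds one with $\|u\|_0<2M-N$.

*Proof.* The first statement follows from Theorems 1.2 and 3.1. The feasible points are $u_\pm=(\mathbf 1\pm F^Tx)/2$. So $\|u\|_0$ equals $2M$ minus the number of magnitudes fitted by $x$, and Theorem 3.1 applies again. □

**Corollary 3.10:** Suppose that, for some $c>0$ and infinitely many $n$, factoring products of two $n$-bit primes requires circuits of size at least $2^{n^c}$. Then there is a sequence of injective integer frames of $2N-1$ vectors in $\mathbb R^N$, with $N\to\infty$ and bit length $N^{O(1)}$, for which reconstructing rational signals of polynomial bit length requires circuits of superpolynomial size. The circuits may depend arbitrarily on the frame.

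*Proof.* For $n$-bit integers $w_1,w_2$, let $\Gamma(w_1,w_2)=(1,w_1w_2)$ if both are prime and $w_1\le w_2$. Let $\Gamma(w_1,w_2)=(0,w_1,w_2)$ otherwise. This map is injective. Since primality is decidable in polynomial time [18], it has circuits with $k=n^{O(1)}$ wires.

Apply Theorem 3.2 with $M=2N-1$, and with $\delta$ so small that $k^\delta\le n^{c/2}$. A reconstruction circuit of size $S$ gives a factoring circuit of size $S+N^{O(1)}$. Since $2^{n^c}\ge N^{n^{c/2}}$, the claim follows. □

## IV. Conclusions

Injectivity ensures that the sparse representation problem (1) has the right minimizers. Unless NP = RP, it does not ensure that they can be found efficiently. This holds with exact data, at the minimal size $2N-1$ and at every larger constant redundancy. For $p=0$, even improving on the linear algebra bound by one nonzero entry is hard. Under the stated assumption on factoring, reconstruction remains hard for a fixed sequence of minimal injective frames, however much preprocessing is allowed. Our polynomial-time reduction needs $M/N$ to be bounded, and it leaves open the case of full spark frames with $M=N^{1+c}$ vectors.
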